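# Stable Rank Aggregation and the Limits of Lehmer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lehmer code aggregator of Li, Mazumdar and Milenkovic fuses $m$ rankings of $n$ elements one coordinate at a time. We observe that a single adjacent swap in a single input can move its output by $2n-3$ swaps, and we ask whether another code, or another method, can avoid this. We prove that coordinatewise median or mode aggregation in any subdiagonal code has sensitivity $\Omega(n/\log n)$, already for three rankings. We also determine the best sensitivity of an arbitrary deterministic $C$-approximation of the Kemeny consensus: for all $n$, $m$ and $C\ge4$, it is $\Theta(1+\min\{m/C,\ n/\sqrt C\})$. Linear-time algorithms attain this bound. For $C$ close to $1$, the sensitivity is of order $n^2$. The main lower bounds rest on the topological Radon theorem.

## 1 Introduction

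Rank aggregation combines several orderings of the same elements into one. The usual objective is the total Kendall $\tau$ distance to the inputs, whose minimizer is the Kemeny consensus. Computing it is hard, but there are constant-factor approximations [1, 2] and an approximation scheme [3].

Li, Mazumdar and Milenkovic [4] proposed a particularly simple method, the Lehmer code aggregator (LCA). It rewrites each ranking as a vector whose coordinates vary independently, takes a median or mode in each coordinate, and decodes. They proved that it recovers the centroid of a Mallows model in a range of noise levels, and noted that other subdiagonal codes can be used in the same way. The method was later adapted to federated data [5].

Decoupling the coordinates has a side effect. If one respondent exchanges two neighboring elements, the LCA may exchange the first and last elements of its output. We call the largest possible effect of one adjacent swap the *sensitivity* of an aggregator, and ask:

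> Is this instability due to the choice of the Lehmer code, to decoupling, or to aggregation itself?

The answer depends on the number $m$ of rankings.

1. **For few rankings, it is due to decoupling.** The LCA has sensitivity exactly $2n-3$, and every other subdiagonal code gives $\Omega(n/\log n)$ (Theorem 4.6). In contrast, sorting by median position has sensitivity $O(m)$. For the sample size $m=O(\log n)$ of [4], the gap is exponential.
2. **For many rankings, accuracy alone forces it.** The least sensitivity of a deterministic $C$-approximation, $C\ge4$, is $\Theta(1+\min\{m/C,n/\sqrt C\})$ (Theorem 4.1). This is $\Theta(n)$ when $C$ is constant and $m\ge n$. The lower bound assumes nothing about running time or symmetry.
3. **Near-optimal aggregation is far less stable.** For $C$ close to $1$ and large $m$, the sensitivity is of order $n^2$ (Theorem 4.9).

Conflicts between consensus and continuity are classical. Chichilnisky [6] excluded continuous, anonymous and unanimous aggregation on spheres of preferences. Baigent [7] proved a finite counterpart for an ordinal notion of proximity. These results give no growth rate in $n$. Exact Kemeny rankings are known to be unstable [8], but this does not constrain approximations. Sensitivity lower bounds for approximation algorithms are known for constraint satisfaction and graph problems [9], and sensitivity to deleting a voter has been studied in single-winner voting [10]. For codes, the $\ell_1$ distance between Lehmer codes is known to be within a factor $O(n)$ of the Kendall $\tau$ distance [11]. To our knowledge, no published sensitivity lower bound that grows with $n$ covers all subdiagonal codes or all constant-factor rank aggregators.

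Section 2 fixes notation and Section 3 gives the algorithms. Section 4 states the main theorems and explains their proofs. Section 5 compares the guarantees and lists what remains open. Complete proofs are in the Appendix.

## 2 Mathematical Preliminaries

Let $n\ge2$. For $\sigma\in\mathbb S_n$, $\sigma(x)$ is the position of element $x\in[n]$, and we also view $\sigma$ as a vector in $\mathbb R^n$. We make $\mathbb S_n$ a graph by joining rankings that differ by an adjacent swap. Its graph distance is the Kendall $\tau$ distance $d_\tau$, the number of pairs ordered differently. The Diaconis–Graham inequalities [12] give
$$d_\tau(\sigma,\pi)+1\le\|\sigma-\pi\|_1\le2d_\tau(\sigma,\pi)\qquad(\sigma\ne\pi).\tag{1}$$

Put $h=\lfloor n/2\rfloor$. The *top half* of $\sigma$ is $H(\sigma)=\{x:\sigma(x)\le h\}$. We compare top halves by the pseudometric $\delta(\sigma,\pi)=|H(\sigma)\triangle H(\pi)|$. Every element of $H(\sigma)\setminus H(\pi)$ is inverted with every element of $H(\pi)\setminus H(\sigma)$, so
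$$\delta(\sigma,\pi)\le2\sqrt{d_\tau(\sigma,\pi)}.\tag{2}$$

A map between graphs is *$s$-Lipschitz* if adjacent vertices have images at distance at most $s$. Products of graphs are Cartesian: an edge changes one coordinate along an edge of its factor.

A *profile* is $\Sigma=(\sigma_1,\dots,\sigma_m)\in\mathbb S_n^m$. Write
$$D(\Sigma,\sigma)=\sum_{k=1}^m d_\tau(\sigma_k,\sigma),\qquad \mathrm{OPT}(\Sigma)=\min_{\sigma\in\mathbb S_n}D(\Sigma,\sigma).$$
An *aggregator* is a map $F:\mathbb S_n^m\to\mathbb S_n$. It is a *$C$-approximation* if $D(\Sigma,F(\Sigma))\le C\cdot\mathrm{OPT}(\Sigma)$ for all $\Sigma$. Its *sensitivity* $s(F)$ is the maximum of $d_\tau(F(\Sigma),F(\Sigma'))$ over adjacent profiles, that is, profiles differing by one adjacent swap in one ranking.

The *Lehmer code* of $\sigma$ has digits
$$\mathbf c_\sigma(x)=|\{y<x:\sigma(y)>\sigma(x)\}|.$$
It is a bijection from $\mathbb S_n$ onto $\mathcal C_n=\prod_{x=1}^n\{0,\dots,x-1\}$. To decode, insert $x=1,2,\dots,n$ in turn, leaving $\mathbf c_\sigma(x)$ elements behind $x$. Two facts follow directly.

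- **(L1)** Swapping adjacent elements $y<z$ changes only digit $z$, and changes it by one.
- **(L2)** Digits $1,\dots,x$ determine the relative order of $1,\dots,x$. The remaining digits determine the positions of $x+1,\dots,n$.

We call any bijection $\mathbb S_n\to\mathcal C_n$ a *subdiagonal code*. More generally, for $m\ge3$, a *decoupled aggregator* consists of a bijection $\mathbb S_n\to A_1\times\dots\times A_N$ and rules $f_i:A_i^m\to A_i$. Each rule must return $a$ whenever at least $m-1$ of its arguments equal $a$. The aggregator encodes the inputs, applies $f_i$ in coordinate $i$, and decodes. The lower median and the mode, with fixed tie-breaking, are such rules. Thus both versions of the LCA are decoupled.

We use two standard theorems.

- **Topological Radon theorem** [13]. Every continuous map from an $r$-dimensional simplex to $\mathbb R^{r-1}$ takes the same value at two points lying in disjoint faces.
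- **Hoeffding's inequality** [14]. In $h$ draws, with or without replacement, from a population in which at least half the items are successes, the probability of at most $h/4$ successes is at most $e^{-h/8}$.

## 3 Aggregation Algorithms

We start from the median rank method of Fagin et al. [15, 16], applied to a fixed committee of $k\le m$ inputs.

> **Algorithm 1: Committee median**
>
> **Input:** $\Sigma$ and $k\in[m]$.
>
> 1. For each $x$, let $p(x)$ be the lower median of $\sigma_1(x),\dots,\sigma_k(x)$.
> 2. Sort the elements by $p(x)$, breaking ties by label.
>
> **Output:** the resulting ranking $\pi$.

Algorithm 1 is unstable only when many elements share a median position. In that case the inputs disagree substantially, so an approximation is allowed a large error. The second algorithm uses this allowance to move toward the identity ranking.

Let $L=\binom n2$ and $u_0=(0,1,\dots,n-1)$. For $\ell<L$, obtain $u_{\ell+1}$ by subtracting one from the last nonzero entry of $u_\ell$. Let $\Phi_\ell(\pi)$ be the ranking whose Lehmer code is the coordinatewise minimum of $\mathbf c_\pi$ and $u_\ell$. Then $\Phi_0(\pi)=\pi$, and $\Phi_L(\pi)$ is the identity ranking.

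> **Algorithm 2: Median with a capped Lehmer code**
>
> **Input:** $\Sigma$ and $C\ge5$.
>
> 1. Run Algorithm 1 with $k=m$ to obtain $p$ and $\pi$.
> 2. Compute $R=\sum_{j=1}^m\|\sigma_j-p\|_1$.
> 3. Set $\lambda=(C-4)/2$ and $\ell=\min\{L,\lfloor\lambda R/m\rfloor\}$.
>
> **Output:** $\Phi_\ell(\pi)$.

**Lemma 3.1.** Both algorithms run in $O(mn)$ time. Moreover:

1. Algorithm 1 is a $(5m/k-1)$-approximation with sensitivity at most $4\min\{k,n\}$.
2. Algorithm 2 is a $C$-approximation with sensitivity at most $12+54n/\sqrt C+\lceil C/m\rceil$.

**Discussion.** For $k=m$, the ratio $4$ follows from the known footrule guarantee for median ranks [16] and (1). The order in which Algorithm 2 caps the digits matters. A unit change in an early Lehmer digit can cost up to $2n-3$ swaps, but it costs one swap when all later digits are zero.

## 4 Analysis of the Sensitivity

Our first theorem shows that the better of the two algorithms is optimal up to an absolute constant.

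**Theorem 4.1.** Let $n\ge2$, $m\ge1$, $C\ge1$, and $\mu=\min\{m/C,\ n/\sqrt C\}$.

1. If $D(\Sigma,F(\Sigma))\le C\cdot\mathrm{OPT}(\Sigma)+mn^2/2000$ for all $\Sigma$, then $s(F)\ge\max\{1,\mu/16000\}$.
2. If $C\ge4$, some $C$-approximation $F$, computable in $O(mn)$ time, has $s(F)\le24+54\mu$.

For the lower bound, we feed the aggregator a high-dimensional simplex of profiles. Define
$$\Delta(r,T)=\{t\in\mathbb Z^r:0\le t_1\le\dots\le t_r\le T\},\qquad t_0=0,\quad t_{r+1}=T,$$
and join two points when their $\ell_1$ distance is one. The *support* of $t$ is $\{j\in\{0,\dots,r\}:t_j<t_{j+1}\}$. Two points are *opposite* if their supports are disjoint, that is, if they lie in disjoint faces.

The main lemma says that a slowly varying ranking cannot keep all opposite points apart. The reason is that only a few elements at a time can be crossing the middle of a ranking.

**Lemma 4.2.** Let $s\ge1$ be an integer and $r=40s$. For every $s$-Lipschitz map $g:\Delta(r,T)\to\mathbb S_n$, there are opposite points $t,t'$ with $\delta(g(t),g(t'))<r$.

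To apply it, we need to fill in simplices. This is easy in a product.

**Lemma 4.3.** Let $G_1,\dots,G_N$ be finite connected graphs, and let $a_0,\dots,a_r$ be vertices of their product. For some $T$ there is a $1$-Lipschitz map $P:\Delta(r,T)\to\prod_iG_i$ with the following property. For each $t$, there are $j_1\le\dots\le j_N$ in the support of $t$ such that $P(t)_i=a_{j_i}(i)$ for all but at most $r$ indices $i$.

A ranking that may take steps of order $r$ can keep opposite points apart.

**Lemma 4.4.** If $40\le r\le h/100$, then for some $T$ there is a $5r$-Lipschitz map $\pi:\Delta(r,T)\to\mathbb S_n$ with $\delta(\pi(t),\pi(t'))\ge h/2-4r$ for all opposite $t,t'$.

A profile can follow such a ranking using unit steps, because its members can take turns moving.

**Lemma 4.5.** Let $\pi:\Delta(r,T)\to\mathbb S_n$ be $\Lambda$-Lipschitz. For some $M$ there is a $1$-Lipschitz map $\Sigma:\Delta(r,MT)\to\mathbb S_n^m$ such that, for all $t$,
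$$D\big(\Sigma(t),\pi(\lfloor t/M\rfloor)\big)\le mr\Lambda+rn^2/2.$$

On these profiles, an accurate aggregator stays close to $\pi$ and therefore keeps opposite points apart. By Lemma 4.2, it cannot also have low sensitivity.

*Remark 4.1.* Allowing ties in the output does not help. In the Kemeny distance on partial rankings, a pair tied in exactly one of two rankings costs $1/2$. Breaking ties by label therefore at most doubles distances, and so at most doubles the approximation ratio and the sensitivity.

*Remark 4.2.* Determinism is essential. Returning a uniformly random input has expected ratio at most $2$, and sensitivity $1$ for each choice of the index.

We next turn to decoupled aggregators. No accuracy assumption is needed, and three rankings suffice.

**Theorem 4.6.** Let $m\ge3$. A decoupled aggregator $F$ with $N$ alphabets of size at most $q$ satisfies
$$s(F)\ge\frac{\lfloor n/2\rfloor}{1280\ln(Nq)}.$$
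In particular, every subdiagonal code gives sensitivity $\Omega(n/\log n)$. The Lehmer code gives exactly $2n-3$, for any choice of the coordinate rules.

The proof first transfers stability from the aggregator to its decoder.

**Lemma 4.7.** If $F$ is decoupled, each alphabet is the vertex set of a connected graph such that the decoder is $s(F)$-Lipschitz on the product of these graphs.

A decoder turns independent uniform symbols into a uniform ranking. The next lemma shows that no map does this stably. Its proof fills in a simplex with random vertices. Opposite points are then nearly independent, so their top halves are unlikely to be as close as Lemma 4.2 requires.

**Lemma 4.8.** Let $G_1,\dots,G_N$ be connected graphs with at most $q$ vertices each. If an $s$-Lipschitz map $g:\prod_iG_i\to\mathbb S_n$ sends the uniform distribution to the uniform distribution, then $s\ge h/(1280\ln(Nq))$.

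*Remark 4.3.* Lemma 4.2 adapts coincidence theorems for maps into low-dimensional complexes [17]. The random filling is inspired by Gromov's approach to waist inequalities [18], which Karasev [19] applied to colorings of the cube. Lemma 4.8 may be compared with the cell-probe lower bounds for sampling permutations in [20], which restrict the number of symbols read rather than the distance moved.

Finally, the upper bound of Theorem 4.1 cannot extend to all $C>1$.

**Theorem 4.9.** If $4$ divides $n$ and $m\ge60000$, every $(1+1/40000)$-approximation has sensitivity at least $n^2/6$.

The proof constructs profiles whose near-optimal rankings lie in two distant clusters.

## 5 Performance Comparison

Table 1 collects the worst-case guarantees proved here.

**Table 1: Sensitivity of deterministic aggregators**

| Aggregator | Sensitivity |
|---|---|
| Kemeny consensus, or any $(1+1/40000)$-approximation, as in Theorem 4.9 | $\Theta(n^2)$ |
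| LCA with median or mode, $m\ge3$ | $2n-3$ |
| Median or mode in any subdiagonal code, $m\ge3$ | $\Omega(n/\log n)$ |
| Sorting by median position | $\Theta(\min\{m,n\})$ |
| Most stable $C$-approximation, $C\ge4$ | $\Theta(1+\min\{m/C,n/\sqrt C\})$ |

We have not optimized the constants, and the lower bounds are informative only for large $n$. Three gaps remain. We do not know whether some subdiagonal code improves on the Lehmer code by a logarithmic factor. We do not know at which ratio between $1+1/40000$ and $4$ quadratic sensitivity stops being necessary. Finally, Algorithm 1 treats the inputs asymmetrically when $k<m$, so the trade-off for anonymous aggregators may differ in that range.

## Appendix

Two observations are used repeatedly.

First, graph distance in $\Delta(r,T)$ equals $\ell_1$ distance. If $t\ge t'$ coordinatewise, repeatedly lower the first coordinate in which they differ. This stays inside $\Delta(r,T)$. For arbitrary $t,t'$, pass through their coordinatewise minimum.

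Second, let $G$ be a connected graph of diameter at most $L$, where $L\ge1$ is an integer. Fix a root. For each vertex $v$, fix a walk $\gamma(v,0),\dots,\gamma(v,L)$ from the root to $v$, with pauses allowed. Then:

**(W)** If $|\rho-\rho'|\le1$, and either $v=v'$ or $\min\{\rho,\rho'\}=0$, then $\gamma(v,\rho)$ and $\gamma(v',\rho')$ are equal or adjacent.

### A Proof of Lemma 3.1

**Algorithm 1.** First take $k=m$. Medians minimize total absolute deviation, so by (1),
$$R=\min_{y\in\mathbb R^n}\sum_j\|\sigma_j-y\|_1\le2\,\mathrm{OPT}(\Sigma).$$
A monotone matching on the line minimizes total distance, so $\|\pi-p\|_1\le\|\sigma_j-p\|_1$ for every $j$. Hence
$$D(\Sigma,\pi)\le2R\le4\,\mathrm{OPT}(\Sigma).\tag{3}$$

For general $k$, let $\Sigma_k$ be the committee and let $\sigma^*$ be optimal for $\Sigma$. By (3), $D(\Sigma_k,\pi)\le4D(\Sigma_k,\sigma^*)$. The triangle inequality then gives $k\,d_\tau(\pi,\sigma^*)\le5\,\mathrm{OPT}(\Sigma)$. Bounding the distances to the other $m-k$ inputs through $\sigma^*$ gives the ratio $4+5(m-k)/k=5m/k-1$.

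Let $b$ be the largest number of elements sharing a value of $p$. Each element occupies its median position in some committee ranking, so $b\le\min\{k,n\}$. One swap changes at most two entries of $p$, each by at most one. A changed element can pass only the other changed element and those unchanged elements that have its old or new value. There are at most $2b-1$ of the latter. Thus the new output $\pi'$ satisfies
$$d_\tau(\pi,\pi')\le4b.\tag{4}$$

**The caps.** Let $\ell<L$, and let $x$ index the last nonzero entry of $u_\ell$. The ranking $\Phi_\ell(\pi)$ lists $1,\dots,x-1$ in their order in $\pi$, inserts $x$ ahead of exactly $\min\{\mathbf c_\pi(x),u_\ell(x)\}$ of them, and appends $x+1,\dots,n$. Increasing $\ell$ by one therefore causes at most one swap.

Now swap adjacent elements $y<z$ of $\pi$, and use (L1). If $z>x$, then $\Phi_\ell(\pi)$ does not change. If $z=x$, it changes by at most one swap. If $z<x$, then $y$ and $z$ are exchanged with at most $x$ between them, which costs at most three swaps. Consequently,
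$$d_\tau(\Phi_\ell(\pi),\Phi_{\ell'}(\pi'))\le3d_\tau(\pi,\pi')+|\ell-\ell'|.\tag{5}$$
The description above also computes $\Phi_\ell(\pi)$ in $O(n)$ time. Linear-time selection and counting sort give the stated running times.

**Algorithm 2.** By (3) and (5), the cost is at most $2R+m\ell\le(2+\lambda)R\le C\cdot\mathrm{OPT}(\Sigma)$.

Consider two adjacent profiles. Their values of $R$ differ by at most $2$, so $|\ell-\ell'|\le\lceil2\lambda/m\rceil\le\lceil C/m\rceil$. If $\ell=\ell'=L$, the outputs coincide. Otherwise assume $\ell<L$. Since $\lambda\ge C/10$, we have $R/m<L/\lambda\le5n^2/C$.

The $b$ elements sharing a median occupy distinct positions in every input. Therefore $R/m\ge(b^2-1)/4$, which gives $b\le1+2\sqrt5\,n/\sqrt C$. Substituting in (4) and (5) completes the proof. ∎

### B Proof of Lemma 4.2

Let $\bar\Delta$ be the real simplex defined by the same inequalities as $\Delta(r,T)$. Its barycentric coordinates are $(t_{j+1}-t_j)/T$. For $t\in\bar\Delta$, put
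$$\bar g(t)=\int_0^1g(\lfloor t+\theta\mathbf 1\rfloor)\,d\theta\in\mathbb R^n.$$
This map is continuous, since the integrands for $t$ and $t'$ agree outside a set of measure at most $\|t-t'\|_1$. For $0\le\theta<1$, the point $\lfloor t+\theta\mathbf1\rfloor$ lies in $\Delta(r,T)$, within distance $r$ of $\lfloor t\rfloor$. By (1),
$$\|\bar g(t)-g(\lfloor t\rfloor)\|_1\le2sr=r^2/20.\tag{6}$$

Define a continuous map $y:\bar\Delta\to[0,1]^n$ by
$$y(t)_x=\min\{1,\max\{0,\bar g(t)_x-h\}\}.$$
Write $\sigma=g(\lfloor t\rfloor)$, and let $\chi_t$ be the indicator vector of the complement of $H(\sigma)$. Let $E(t)$ be the set of coordinates in which $y(t)$ and $\chi_t$ differ.

We first show that $E(t)$ is small. If $x\in E(t)$ and $\sigma(x)\le h$, then $\bar g(t)_x>h$, so $x$ contributes at least $h-\sigma(x)$ to (6). If $x\in E(t)$ and $\sigma(x)>h$, it contributes at least $\sigma(x)-h-1$. Within each kind, these bounds are distinct nonnegative integers. With $a$ elements of the first kind and $a'$ of the second,
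$$\frac{r^2}{20}\ge\binom a2+\binom{a'}2\ge\frac{|E(t)|(|E(t)|-2)}4.$$
Since $r\ge40$,
$$|E(t)|\le1+\sqrt{r^2/5+1}\le1+0.45r\le r/2-1.\tag{7}$$

Consider the subspaces of $\mathbb R^n$ spanned by one vector of $\{-1,0,1\}^n$ and at most $r-2$ coordinate vectors. There are finitely many, each of dimension at most $r-1$. A generic linear map $\Pi:\mathbb R^n\to\mathbb R^{r-1}$ is injective on each of them.

Apply the topological Radon theorem to $\Pi\circ y$. It gives $t,t'\in\bar\Delta$ with disjoint supports and $\Pi(y(t)-y(t'))=0$. The vector $y(t)-y(t')$ agrees with $\chi_t-\chi_{t'}$ outside $E(t)\cup E(t')$. By (7), it lies in one of the chosen subspaces, so it is zero.

Thus $\chi_t$ and $\chi_{t'}$ differ in at most $r-2$ coordinates. Rounding down preserves every equality $t_j=t_{j+1}$, so $\lfloor t\rfloor$ and $\lfloor t'\rfloor$ are the required opposite points. ∎

### C Proof of Lemma 4.3

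Choose $L\ge1$ at least the diameter of every $G_i$, and fix walks $\gamma_i$ as in (W). Put $T=2LN$ and $o_i=(2i-1)L$. The *windows* $[o_i-L,o_i+L]$ tile $[0,T]$. Define
$$j_i(t)=|\{l\in[r]:t_l\le o_i\}|,\qquad \rho_i(t)=\min\Big\{L,\min_{l\in[r]}|t_l-o_i|\Big\},$$
$$P(t)_i=\gamma_i\big(a_{j_i(t)}(i),\rho_i(t)\big).$$

The indices $j_i(t)$ are nondecreasing in $i$. They belong to the support of $t$, because $t_{j_i}\le o_i<t_{j_i+1}$. Each $t_l$ lies in the interior of at most one window. Hence $\rho_i(t)=L$, and so $P(t)_i=a_{j_i}(i)$, for all but at most $r$ indices $i$.

A unit step of one $t_l$ takes place in one window, say the $i$th. It affects only $j_i$ and $\rho_i$, and changes $\rho_i$ by at most one. If it changes $j_i$, then $t_l=o_i$ at one end of the step, where $\rho_i=0$. By (W), $P$ is $1$-Lipschitz. ∎

### D Proof of Lemma 4.4

For $i\in[h]$, let $G_i$ be the path on the odd integers from $-(2i-1)$ to $2i-1$. Given $u\in\prod_iG_i$, give element $i$ the key $u_i$ and element $h+i$ the key $-u_i$. If $n$ is odd, give element $n$ the key $+\infty$. Let $\psi(u)$ sort by key, breaking ties by label.

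The top half of $\psi(u)$ consists of the elements with negative keys. Thus $\delta(\psi(u),\psi(u'))$ is twice the number of coordinates in which $u$ and $u'$ have different signs.

Choose $a_j(i)=\pm(2i-1)$ with independent uniform signs, for $0\le j\le r$ and $i\in[h]$. Fix nondecreasing sequences $(j_i),(j'_i)\in\{0,\dots,r\}^h$ with $j_i\ne j'_i$ for all $i$. By Hoeffding's inequality, the probability that $a_{j_i}(i)\ne a_{j'_i}(i)$ holds for at most $h/4$ indices is at most $e^{-h/8}$. Since $r\le h/100$, the number of pairs of sequences is at most
$$\binom{h+r}r^2\le(101e)^{h/50}<e^{h/8}.$$
We may therefore fix the signs so that every such pair has more than $h/4$ disagreements.

Take $P$ from Lemma 4.3 and put $\pi=\psi\circ P$. Opposite points give sequences of the kind just considered. Discarding at most $2r$ exceptional coordinates gives $\delta(\pi(t),\pi(t'))\ge h/2-4r$.

It remains to bound one step. Suppose it changes coordinate $i$ of $u=P(t)$ from $v$ to $v'=v\pm2$. All but at most $r$ coordinates of $u$ are endpoints of their paths, and the elements belonging to these coordinates have distinct keys. So at most $2r+2$ elements other than $i$ and $h+i$ have a key in $\{v,v'\}$. Only these elements and $h+i$ can change order with $i$. The same count applies to $h+i$. The step thus costs at most $4r+5\le5r$ swaps. ∎

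### E Proof of Lemma 4.5

Let $L=\binom n2$, and fix walks $\gamma$ in $\mathbb S_n$ as in (W). Put $M=2mL$ and $o_k=(2k-1)L$ for $k\in[m]$. For $t\in\Delta(r,MT)$, define
$$z_k(t)=\Big\lfloor\frac{t+o_k\mathbf1}M\Big\rfloor,\qquad \rho_k(t)=\min\Big\{L,\min_{l\in[r]}\operatorname{dist}(t_l+o_k,M\mathbb Z)\Big\}.$$
Since $0<o_k<M$, we have $z_k(t)\in\Delta(r,T)$. Let the $k$th ranking of $\Sigma(t)$ be
$$\sigma_k(t)=\gamma\big(\pi(z_k(t)),\rho_k(t)\big).$$

Assign to $k$ the windows of radius $L$ centered at the points of $M\mathbb Z-o_k$. Together, the windows of all $k$ tile the line. A unit step of one $t_l$ takes place in one window. It affects only the corresponding $z_k$ and $\rho_k$, and changes $\rho_k$ by at most one. If it changes $z_k$, then $t_l+o_k\in M\mathbb Z$ at one end of the step, where $\rho_k=0$. By (W), $\Sigma$ is $1$-Lipschitz.

For a fixed $t$, at most $r$ indices have $\rho_k(t)<L$. Each contributes at most $n^2/2$ to the cost. Every other ranking equals $\pi(z_k(t))$. Since $z_k(t)-\lfloor t/M\rfloor\in\{0,1\}^r$, it contributes at most $r\Lambda$. ∎

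### F Proofs of Lemmas 4.7 and 4.8

**Lemma 4.7.** Join distinct $a,a'\in A_i$ if they are the $i$th output digits of two adjacent profiles. The graph of profiles is connected, and every digit occurs at some unanimous profile. Hence this graph on $A_i$ is connected.

Let codewords $z,z'$ differ only in coordinate $i$, with $z_i$ joined to $z'_i$. Take adjacent profiles witnessing this edge, and suppose they differ in ranking $k$. In both profiles, replace each digit $j\ne i$ of each ranking other than $k$ by $z_j$. The new words encode rankings, because the code is onto the whole product.

The modified profiles are still adjacent, and their $i$th output digits are still $z_i$ and $z'_i$. In every other coordinate $j$, at least $m-1$ inputs equal $z_j$. The outputs therefore have codes $z$ and $z'$, and they are within distance $s(F)$. ∎

**Lemma 4.8.** We may take $s$ to be the least Lipschitz constant of $g$. As $g$ is not constant, $s$ is a positive integer and $q\ge2$. Put $r=40s$. The claim is immediate if $r>h/2$, so assume $r\le h/2$.

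Let $B$ be the set of pairs $(z,z')$ of vertices with $\delta(g(z),g(z'))<h/2$. For independent uniform $z,z'$, the two top halves are independent uniform $h$-subsets. Hoeffding's inequality, applied to $|H(g(z))\setminus H(g(z'))|$, shows that $B$ has density at most $e^{-h/8}$. Let $B^+$ consist of the pairs obtained from pairs in $B$ by changing at most $r$ coordinates of each member. Its density is at most $(Nq)^{2r}e^{-h/8}$.

Choose $a_0,\dots,a_r$ independently and uniformly, and take $P$ from Lemma 4.3. For every outcome, Lemma 4.2 applied to $g\circ P$ gives opposite points with $(P(t),P(t'))\in B$. So there are always nondecreasing sequences $(j_i),(j'_i)$, with $j_i\ne j'_i$ for all $i$, such that
$$\big((a_{j_i}(i))_i,\ (a_{j'_i}(i))_i\big)\in B^+.$$

For fixed sequences, these two vectors are independent and uniform, because they use disjoint sets of the variables $a_j(i)$. A nondecreasing sequence is determined by the $r$ numbers $|\{i:j_i<l\}|$, $l\in[r]$, so there are at most $(N+1)^r\le(Nq)^r$ of them. The union bound gives
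$$1\le(Nq)^{4r}e^{-h/8}.$$
Hence $40s=r\ge h/(32\ln(Nq))$. ∎

### G Proof of the Main Results

#### G.1 Proof of Theorem 4.1

*Lower bound.* A constant aggregator violates the hypothesis when every input is the reverse of its output. Thus $s=s(F)\ge1$. Put $r=40s$, and suppose for a contradiction that $r\le\mu/400$. Then $40\le r\le n/400\le h/100$.

Take $\pi$ from Lemma 4.4, and take $\Sigma$ from Lemma 4.5 with $\Lambda=5r$. The map $g=F\circ\Sigma$ is $s$-Lipschitz. For $z=\lfloor t/M\rfloor$, the triangle inequality and the hypothesis give
$$m\,d_\tau(g(t),\pi(z))\le(C+1)D(\Sigma(t),\pi(z))+mn^2/2000.$$
Using $C+1\le2C$ and $r\le\mu/400$, we obtain
$$d_\tau(g(t),\pi(z))\le10Cr^2+\frac{Crn^2}m+\frac{n^2}{2000}\le\Big(\frac1{16000}+\frac1{400}+\frac1{2000}\Big)n^2<(0.056n)^2.$$
By (2), $\delta(g(t),\pi(z))<0.112n$ for every $t$.

Lemma 4.2 gives opposite $t,t'$ with $\delta(g(t),g(t'))<r$. The points $z=\lfloor t/M\rfloor$ and $z'=\lfloor t'/M\rfloor$ are also opposite, so
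$$h/2-4r\le\delta(\pi(z),\pi(z'))<r+0.224n.$$
Since $r\le n/400$, this gives $h/2<0.2365n$. But $n\ge400r\ge16000$ implies $h/2>0.249n$, a contradiction. Hence $s>\mu/16000$.

*Upper bound.* We use Lemma 3.1. If $4\le C<5$, Algorithm 1 with $k=m$ has ratio $4$ and sensitivity at most $4\min\{m,n\}\le20\mu$.

Let $C\ge5$. Algorithm 1 with $k=\lceil5m/(C+1)\rceil$ is a $C$-approximation with sensitivity at most $4+20m/C$. This suffices if $\mu=m/C$ or $C\ge m$. In the remaining case, Algorithm 2 has sensitivity at most $13+54\mu$. ∎

#### G.2 Proof of Theorem 4.6

The decoder is a bijection, so it preserves the uniform distribution. Lemmas 4.7 and 4.8 give the general bound.

Now consider the Lehmer code. By (L1), the outputs at adjacent profiles differ in at most one digit, say digit $x$. By (L2), the elements larger than $x$ keep their positions, and those smaller than $x$ keep their relative order. If $x$ moves by $d$ positions, each smaller element that it passes shifts to the next position available to $[x]$. These shifts sum to $d$. The $\ell_1$ distance is therefore $2d\le2n-2$, and (1) gives $s(F)\le2n-3$.

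Conversely, the lists $1,3,4,\dots,n,2$ and $2,3,4,\dots,n,1$ are at distance $2n-3$, and their codes differ only in digit $2$. That digit has two values, which must be joined in the connected graph of Lemma 4.7. Hence $s(F)\ge2n-3$. ∎

#### G.3 Proof of Theorem 4.9

Put $\eta=10^{-4}$, so that the approximation ratio is $1+\eta/4$. Split $[n]$ into blocks $W,X,Y,Z$ of size $w=n/4$, each with a fixed internal order. Let $\alpha=WXYZ$ and $\beta=YZWX$, and consider the six rankings
$$\alpha,\quad\alpha,\quad\beta,\quad\beta,\quad XYZW,\quad ZWXY.$$

On the four letters, the majority arcs $W\to X\to Y\to Z\to W$ have margins $4,2,4,2$. The other two pairs are tied. An order of the letters costs $12$ plus the margins of the arcs it violates. Thus $\alpha$ and $\beta$ cost $14$, and every other order costs at least $16$.

Fix $K=\lfloor(1-\eta)m/6\rfloor$ copies of these six rankings, and let the other $m'=m-6K$ inputs vary freely. Then $K\ge m/12$ and $\eta m\le m'\le2\eta m$. For every such profile,
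$$\mathrm{OPT}\le(14K+8m')w^2\le8mw^2.$$
The cost of the output therefore exceeds $\mathrm{OPT}$ by at most $2\eta mw^2$.

Choose one uniform element from each block, independently. Let $p_\alpha$, $p_\beta$ and $p_0$ be the probabilities that the output orders this quadruple as $\alpha$, as $\beta$, or otherwise. Each pair from different blocks is selected with probability $w^{-2}$, so the fixed inputs contribute at least $Kw^2(14+2p_0)$ to the cost. Hence $2Kp_0\le18\eta m$, and $p_0\le108\eta<0.011$.

Replacing one member of a quadruple cannot turn its order from $\alpha$ into $\beta$, since these orders differ on every three letters. Pass between two independent quadruples by four replacements. Each of the three intermediate quadruples is uniform. If the endpoints have orders $\alpha$ and $\beta$, some intermediate quadruple has neither. Thus $p_\alpha p_\beta\le3p_0$. The larger of $p_\alpha,p_\beta$ exceeds $1/3$, so the smaller is at most $9p_0$, and
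$$\max\{p_\alpha,p_\beta\}\ge1-10p_0>0.89.$$

If all free inputs equal $\alpha$, then $\mathrm{OPT}\le14Kw^2$, while the output costs at least $14Kw^2+4m'w^2p_\beta$. This forces $p_\beta\le1/2$, and hence $p_\alpha>0.89$. In the same way, $p_\beta>0.89$ when all free inputs equal $\beta$.

Move the free inputs from $\alpha$ to $\beta$ one swap at a time. At some step, the output passes from $p_\alpha>0.89$ to $p_\beta>0.89$. More than $78\%$ of the quadruples then change from $\alpha$ to $\beta$, reversing four pairs each. The two outputs are at distance at least $0.78\cdot4w^2>n^2/6$. ∎
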